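# The Complexity of Choosing the Sampling Period in Mixed Regular and Impulsive LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daafouz, Lohéac and Postoyan solved the preview LQR problem for sampled-data systems with mixed regular and impulsive (MRI) inputs at a given sampling period. We determine the cost of also optimizing the period. For stable single-input plants with unit weights, it is NP-hard to tell whether some period in $[1,2]$ lets MRI control remove almost all of the open-loop cost without preview, or every such period leaves almost all of it even with infinite preview. The impulses cause this difficulty. For stable plants in a normalized form, with polynomially bounded gain and decay time, the zero-order-hold cost can be minimized to any inverse-polynomial accuracy in polynomial time. With impulses, a sweep over the periods takes an extra factor $1+\|A\|$, where $A$ is the state matrix. With pulses of relative width $\varepsilon$, the extra factor is at most $1/\varepsilon$. Both exponents are optimal under the strong exponential time hypothesis. Finally, when the number of inputs is unbounded, it is NP-hard to decide whether the MRI model loses controllability at some period below a given bound.

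## I. Introduction

It has been known since the work of Kalman, Ho and Narendra [1] that a poorly chosen sampling period can destroy controllability. Daafouz, Lohéac and Postoyan [2] recently showed that some of these pathological periods disappear when an impulse is added to the zero-order hold at each sampling instant. For this mixed regular and impulsive (MRI) scheme, they give a reduced Hautus test and Riccati formulas for the optimal LQR cost, with and without preview of a disturbance. The test and the formulas apply to one period at a time, and the benefit of the impulses is exhibited by sweeping the period numerically. It is natural to ask for a procedure that certifies a whole range of periods, or selects a good one, without a sweep.

The choice of sampling instants has been studied for piecewise constant LQ control in [3], and that of measurement schedules in [4]. Many control problems are known to be NP-hard [5], but we know of no complexity bound for selecting the period of a sampled-data LQR. The closest results concern exponential sums. Plaisted [6] encoded truth assignments by roots of unity to prove that several questions about sparse polynomials are NP-hard. Bell, Delvenne, Jungers and Blondel [7] proved that nonnegativity of $c^\top e^{\Omega t}x_0$ on $t\ge0$ is NP-hard to decide for skew-symmetric $\Omega$. Like these works, we encode a combinatorial problem in a family of frequencies. Their results concern exact decision problems. Here we need an arbitrarily large gap in an optimal closed-loop cost, and the optimal exponent of the running time.

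We show that the sweep cannot be substantially improved in the worst case. First, for multi-input plants, detecting a pathological period below a given bound is NP-hard (Theorem 1). We then turn to stable plants, in a normalized form, and to periods in $[1,2]$. A sweep minimizes the cost in time $\Lambda$ times a polynomial in the data size, gain, decay time and inverse accuracy (Theorem 2). Here $\Lambda=1$ for the zero-order hold, $\Lambda=1+\|A\|$ for MRI control, and $\Lambda=\min\{1+\|A\|,1/\varepsilon\}$ for pulses of relative width $\varepsilon$.

Our main results are two lower bounds for single-input plants whose modes all have the same decay rate $a$. For each fixed $a\le1/10$, every period gives an MRI cost within a factor $9/a$ of the best one, while finding a period within a factor $1/(9a)$ is NP-hard (Theorem 3 and Corollary 1). Moreover, under the strong exponential time hypothesis, the factor $\Lambda$ cannot be replaced by $\Lambda^{1-\eta}$ for any $\eta>0$ (Theorem 4). The hard plants have very fast modes, which Theorem 2 shows to be necessary.

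Section II states the problem. Section III treats controllability and Section IV the LQR cost. Section V gives an example and Section VI concludes. Theorem 4 is proved in the appendix.

**Notation.** We write $|\cdot|$ for the Euclidean or $\ell^2$ norm, $\|\cdot\|$ for the induced norm, and $\|f\|_\infty$ for the supremum of $|f|$ on $\mathbb R$. The Dirac impulse is $\delta$, the imaginary unit is $\mathrm i$, and $\mathsf S=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$. The letter $C$ denotes absolute constants. Algorithms are deterministic and receive rational data of total binary length $L$.

## II. Problem statement

We use the model of [2], with the time origin placed at the disturbance:
$$\dot x=Ax+B(u_c+u_i)+\widetilde B\,\delta(t),\qquad x(t)\in\mathbb R^n,\quad B\in\mathbb R^{n\times m},\quad \widetilde B\in\mathbb R^n. \tag{1}$$
Let $T>0$ be the sampling period and $N\in\{0,1,\dots,\infty\}$ the preview length. The plant is at rest before $-NT$. For $k\ge-N$ and $t\in[kT,(k+1)T)$,
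$$u_c(t)=u_{c,k},\qquad u_i(t)=u_{i,k}\,\delta(t-kT).$$

As in [2, Sec. IV-D], each impulse may be replaced by a pulse of height $u_{i,k}/(\varepsilon T)$ on $[kT,(k+\varepsilon)T)$, where $0<\varepsilon\le1$. The value $\varepsilon=0$ refers to ideal impulses. In all cases the cost is
$$\int_{\mathbb R}x^\top Qx\,dt+\sum_{k\ge-N}\big(Tu_{c,k}^\top R_cu_{c,k}+u_{i,k}^\top R_iu_{i,k}\big). \tag{2}$$

For Hurwitz $A$, let $J_\varepsilon(T,N)$ be the minimum of (2) over square-summable inputs. Thus $J_0$ is the optimal MRI cost studied in [2, Thms. 2 and 3]. Let $J_{\rm reg}(T,N)$ be the minimum under the constraint $u_i=0$, and $J_{\rm off}$ the cost without control. The optimal costs are nonincreasing in $N$ and at most $J_{\rm off}$.

Our objective is to minimize these costs over $T\in[1,2]$. Any range $[T_0,2T_0]$ reduces to this one by a change of time unit.

## III. Controllability analysis

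In this section $\varepsilon=0$, and $A$ need not be stable. Without disturbance, the sampled model is
$$x_{k+1}=e^{AT}x_k+\Big(\int_0^Te^{As}ds\Big)Bu_{c,k}+e^{AT}Bu_{i,k}. \tag{3}$$

**Definition 1** (following [2]). Let $(A,B)$ be controllable. A period $T$ is *pathological* for MRI control if (3) is not controllable. Pathological periods for regular control ($u_i=0$) and impulsive control ($u_c=0$) are defined in the same way. □

Suppose that the eigenvalues $\lambda$ of $A$ are simple and off the imaginary axis. Let $w_\lambda$ be left eigenvectors and $b_\lambda=w_\lambda B$. The left eigenvectors of $e^{AT}$ are the vectors $\sum_\lambda\lambda\gamma_\lambda w_\lambda$, where $\gamma\ne0$ and $e^{\lambda T}$ is constant on the support of $\gamma$. This constant is neither $0$ nor $1$. By the Hautus test, $T$ is pathological for MRI control exactly when some such $\gamma$ satisfies
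$$\sum_\lambda\gamma_\lambda b_\lambda=0,\qquad\sum_\lambda\lambda\gamma_\lambda b_\lambda=0. \tag{4}$$
The first equation alone corresponds to regular control, and the second alone to impulsive control.

In the first example of [2], regular and impulsive control both fail on one arithmetic progression of periods, and MRI control repairs every term. In general, it is hard to tell how many initial terms are repaired.

**Theorem 1.** Given a controllable rational pair $(A,B)$, with any number of inputs, and an integer $\overline T$, it is NP-hard to decide whether MRI control has a pathological period in $(0,\overline T]$. This remains true when the pathological periods of regular and of impulsive control are both exactly the positive multiples of $\pi/\omega_0$, for a given integer $\omega_0$. □

*Proof.* Given $H_1,\dots,H_h\in\mathbb Z^m$, it is NP-hard to decide whether some $m$ of them are linearly dependent [8]. We may assume $h\ge m\ge2$ and $H_j\ne0$.

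Choose odd primes $p=p_1<\dots<p_h\le(1+1/m)p$. They can be found in polynomial time: the number of primes up to $X$ is of order $X/\log X$, and $O(m\log X)$ intervals of ratio $1+1/m$ cover them, so $X=O(h^2m^2)$ suffices.

Put $\omega_0=\prod_{j<l}(p_l^2-p_j^2)$, $H_0=H_1$, $\overline T=10p^m$, and
$$A=\operatorname{diag}\big(2I+\omega_0\mathsf S,\ I+\mathsf S/p_1,\dots,I+\mathsf S/p_h\big).$$
In block $j=0,\dots,h$, let the two rows of $B$ be $H_j^\top$ and $0$. With the left eigenvectors $(1,\pm\mathrm i)$, both eigenvalues of block $j$ have $b_\lambda=H_j^\top$. In particular, $(A,B)$ is controllable.

Two eigenvalues have the same value of $e^{\lambda T}$ only if $T$ is a multiple of $\pi/\omega_0$, of some $\pi p_j$, or of some $2\pi p_jp_l/(p_l\pm p_j)$. All these numbers are multiples of $\pi/\omega_0$. Conversely, at each such multiple, each equation in (4) separately has a nonzero solution supported on block $0$. This proves the assertion about regular and impulsive control.

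Suppose that $\sum_{j\in\mathcal J}\alpha_jH_j=0$, with $|\mathcal J|=m$ and $\alpha\neq0$. Take
$$T=\pi\prod_{j\in\mathcal J}p_j<e\pi p^m<\overline T.$$
All eigenvalues of the blocks in $\mathcal J$ satisfy $e^{\lambda T}=-e^T$. Set $\gamma_\lambda=\alpha_j$ for both eigenvalues of block $j\in\mathcal J$. Both sums in (4) equal $2\sum\alpha_jH_j^\top=0$, so $T$ is pathological.

Suppose instead that any $m$ of $H_1,\dots,H_h$ are independent. Let $T$ be pathological, let $\gamma$ solve (4), and let $\mathcal J$ be the set of blocks meeting its support. In such a block, $\gamma_\lambda+\gamma_{\bar\lambda}$ and $\lambda\gamma_\lambda+\bar\lambda\gamma_{\bar\lambda}$ cannot both vanish. Hence the $H_j$, $j\in\mathcal J$, are dependent. Block $0$ could only occur alone, because of its real part. Therefore $0\notin\mathcal J$ and $|\mathcal J|\ge m+1\ge3$.

For each $j\in\mathcal J$, choose an eigenvalue $1+\mathrm i\sigma_j/p_j$ in the support, with $\sigma_j=\pm1$. Then $T/(2\pi)$ is rational, say $r/s$ in lowest terms, and
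$$\frac rs\cdot\frac{\sigma_jp_l-\sigma_lp_j}{p_jp_l}\in\mathbb Z\qquad(j\ne l\text{ in }\mathcal J).$$
Both fractions are reduced. Thus every $p_j$, $j\in\mathcal J$, divides $r$, and $s$ divides every $\sigma_jp_l-\sigma_lp_j$. Two of the signs agree, so $s\le p/m$. It follows that $T\ge2\pi mp^m>\overline T$. ∎

**Remark 1.** By [2, Rem. 1], finitely many Hautus tests decide whether any pathological period exists. Theorem 1 shows that the corresponding question for a bounded range has no polynomial-time test, unless P = NP. □

## IV. Optimal choice of the sampling period

Theorem 1 relies on many inputs and exact resonances. The LQR lower bounds below need neither. We first rewrite the cost and analyze the sweep.

### A. Cost function

**Assumption 1.** For given $a\in(0,1]$ and $\beta\ge1$,
$$A+A^\top\preceq-2aI,\quad\|B\|\le\beta,\quad|\widetilde B|\le1,\quad0\preceq Q\preceq I,\quad R_c,R_i\succeq I.\qquad□$$

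Every problem with $A$ Hurwitz, $Q\succeq0$ and $R_c,R_i\succ0$ takes this form, for some $a$ and $\beta$, after a change of state coordinates and a scaling of the input and disturbance.

Let $W=\int_0^\infty e^{A^\top t}Qe^{At}dt$. Define $K(s)=We^{As}$ for $s\ge0$ and $K(s)=K(-s)^\top$ for $s<0$. Then $K$ is continuous, and
$$\|K(s)\|\le\frac{e^{-a|s|}}{2a},\qquad\|K'(s)\|\le\|A\|\frac{e^{-a|s|}}{2a}\quad(s\ne0). \tag{5}$$

Let $X_c$ and $X_i$ be uniform random variables on $[0,1]$ and $[0,\varepsilon]$, with $X_i=0$ when $\varepsilon=0$. Let $Y_c,Y_i$ be independent copies of them. Put $D_c=\sqrt T\,BR_c^{-1/2}$ and $D_i=BR_i^{-1/2}$. For $k,l\ge-N$ and $\alpha,\alpha'\in\{c,i\}$, define
$$\begin{aligned}
g_k^\alpha&=D_\alpha^\top\,\mathbb E\big[K(T(k+X_\alpha))\big]\,\widetilde B,\\
\Gamma_{kl}^{\alpha\alpha'}&=D_\alpha^\top\,\mathbb E\big[K(T(k-l+X_\alpha-Y_{\alpha'}))\big]\,D_{\alpha'}.
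\end{aligned} \tag{6}$$

**Lemma 1.** Under Assumption 1, for $T\in[1,2]$, we have $g\in\ell^2$ and $0\preceq\Gamma\preceq C\beta^2a^{-2}I$. In the variables $v_k^c=\sqrt T R_c^{1/2}u_{c,k}$ and $v_k^i=R_i^{1/2}u_{i,k}$, the cost (2) equals
$$J_{\rm off}+2g^\top v+v^\top(I+\Gamma)v. \tag{7}$$
Consequently,
$$J_\varepsilon(T,N)=J_{\rm off}-g^\top(I+\Gamma)^{-1}g\ \ge\ J_{\rm off}-|g|^2, \tag{8}$$
and the minimizer satisfies $|v|^2\le1/(2a)$. The same statements hold for $J_{\rm reg}$ after deleting the components indexed by $i$. □

*Proof.* Let $E_s(t)=e^{A(t-s)}$ for $t\ge s$, and $E_s(t)=0$ otherwise. Then $\int E_s^\top QE_r\,dt=K(s-r)$ and
$$x=E_0\widetilde B+\sum_{k,\alpha}\mathbb E\big[E_{T(k+X_\alpha)}\big]D_\alpha v_k^\alpha.$$
This gives (7) for finitely supported $v$, and shows that $\Gamma$ is a Gram matrix. By (5),
$$|g_k^\alpha|\le C\beta a^{-1}e^{-a|k|},\qquad\|\Gamma_{kl}^{\alpha\alpha'}\|\le C\beta^2a^{-1}e^{-a|k-l|}. \tag{9}$$
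Summing over the block diagonals bounds $\|\Gamma\|$, and (7) extends to $\ell^2$. Minimizing it gives (8). Finally, the minimizer satisfies $|v|^2\le J_\varepsilon\le J_{\rm off}\le1/(2a)$. ∎

### B. Sweeping the period

**Theorem 2.** Let Assumption 1 hold, and let $N\le\infty$. Take either

- $J=J_\varepsilon(\cdot,N)$ and $\Lambda=\min\{1+\|A\|,1/\varepsilon\}$, where $1/0=\infty$; or
- $J=J_{\rm reg}(\cdot,N)$ and $\Lambda=1$.

Then, for every accuracy $\rho\in(0,1)$:

1. $|J(T)-J(T')|\le C\beta^2a^{-4}\Lambda\,|T-T'|$ for $T,T'\in[1,2]$.
2. At a rational $T\in[1,2]$ included in the data, $J(T)$ can be computed to within $\rho$ in time $\operatorname{poly}(L,\beta,1/a,1/\rho)$.
3. The value $\min_{[1,2]}J$ to within $\rho$, and a period whose cost is within $\rho$ of it, can be computed in time $\Lambda\cdot\operatorname{poly}(L,\beta,1/a,1/\rho)$. □

*Proof.* 1) Let $\ell\in\mathbb Z$ and $|y-\ell|\le1$, and let $X$ be uniform on $[0,w]$ with $0\le w\le1$. Consider $\psi(T)=\mathbb E[K(T(y+X))]$. All arguments of $K$ here have modulus at least $|\ell|-2$. For $w>0$, we have $\psi(T)=(wT)^{-1}\int_{Ty}^{T(y+w)}K$, so
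$$\psi'(T)=-\frac{\psi(T)}T+\frac{(y+w)K(T(y+w))-yK(Ty)}{wT}.$$
We can use either this formula with the first bound in (5), or the second bound in (5) directly. Hence $\psi$ has Lipschitz constant at most
$$C\min\{1+\|A\|,1/w\}\;a^{-1}(1+|\ell|)e^{-a|\ell|}.$$

Apply this to (6), conditioning on $Y_{\alpha'}$. The factors $\sqrt T$ are bounded and Lipschitz, and $\sum_\ell(1+|\ell|)e^{-a|\ell|}\le Ca^{-2}$. Thus $g$ and $\Gamma$ are Lipschitz in $T$, in $\ell^2$ norm and operator norm, with constant $C\beta^2a^{-3}\Lambda$.

Now insert the minimizer $v$ for $T$ into (7) at $T'$. Since $|v|^2\le1/(2a)$, we obtain the required bound on $J(T')-J(T)$. Exchanging $T$ and $T'$ proves the first item.

2) Set to zero the entries of $g$ with $|k|>r$ and those of $\Gamma$ with $|k-l|>r$, obtaining $\hat g$ and $\hat\Gamma$. By (9), both errors are at most $C\beta^2a^{-2}e^{-ar}$. Once this is below $1/2$, the inverses of $I+\Gamma$ and $I+\hat\Gamma$ differ by at most $2\|\Gamma-\hat\Gamma\|$. With $\gamma=C\beta^2a^{-2}\ge\|\Gamma\|$, the series
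$$(I+\hat\Gamma)^{-1}=\sum_{j\ge0}\frac{(\gamma I-\hat\Gamma)^j}{(1+\gamma)^{j+1}}$$
then converges with ratio at most $(\gamma+1/2)/(\gamma+1)$. Keeping $r$ terms evaluates (8) to within $\rho/2$, for some $r$ polynomial in $\beta$, $1/a$ and $\log(2/\rho)$. Only the indices $|k|\le r+r^2$ are involved.

It remains to compute the entries to polynomially many bits. The matrix $W$ solves a rational Lyapunov equation, and $J_{\rm off}=\widetilde B^\top W\widetilde B$. The averages in (6) are point values of $K$ or integrals of $K$ against piecewise linear densities. Integration by parts expresses them through $W$, $A^{-1}$ and matrices $e^{As}$ with rational $s\ge0$.

Each exponential is obtained from a Taylor expansion followed by $O(\log(2+s\|A\|))$ squarings. The exact matrices being squared are contractions, so each squaring at most triples a small error. Finally, square roots of positive definite rational matrices can be approximated to the required precision in polynomial time.

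3) Apply item 2, with accuracy $\rho/4$, on a uniform grid of $O(\beta^2a^{-4}\Lambda/\rho)$ periods. Item 1 gives the conclusion. ∎

### C. Hardness of approximation, with and without preview

Our lower bounds use the following plants.

**Definition 2.** An *oscillator bank* with damping $a\in(0,1]$ is a rational single-input plant (1) with $Q=I$, $R_c=R_i=1$, and
$$A=-aI+\Omega,\qquad\Omega=\operatorname{diag}(\omega_1\mathsf S,\dots,\omega_h\mathsf S),\qquad|B|\le1,\qquad|\widetilde B|=1.$$
The $\omega_j$ are distinct positive integers, and every two-dimensional block of $B$ is nonzero. The *correlation* of the bank is $f(t)=B^\top e^{\Omega t}\widetilde B$. □

A bank is controllable, satisfies Assumption 1 with $\beta=1$, and has $J_{\rm off}=1/(2a)$. Identifying the blocks of $B$ and $\widetilde B$ with complex numbers $B_j$ and $\widetilde B_j$, we have
$$f(t)=\sum_j\operatorname{Re}\big(\overline{B_j}\widetilde B_je^{\mathrm i\omega_jt}\big),\qquad B^\top K(s)\widetilde B=\frac{e^{-a|s|}}{2a}f(s). \tag{10}$$
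The next two lemmas show that the correlation can be prescribed and that it governs the cost.

**Lemma 2.** Let $\varphi(t)=\sum_{j=1}^h\operatorname{Re}(c_je^{\mathrm i\omega_jt})$, with distinct positive integers $\omega_j$ and $\sum|c_j|\le1$. Suppose we are given $a$, $\rho\in(0,1)$, the $\omega_j$, and rational approximations of the $c_j$ to within $\rho/(8h)$. Then a bank with these frequencies and $\|f-\varphi\|_\infty\le\rho$ can be constructed in polynomial time. □

*Proof.* Replace each zero approximation by $\rho/(8h)$, and multiply all of them by $1-\rho/4$. This gives nonzero $\hat c_j$ with $\sigma=\sum|\hat c_j|<1$ and $\sum|\hat c_j-c_j|\le2\rho/3$.

Set $B_j=\sqrt{\sigma|\hat c_j|}$ and $\widetilde B_j=\hat c_j/B_j$. Then $|B|=\sigma$, $|\widetilde B|=1$, and the coefficients in (10) are the $\hat c_j$. Round each $B_j$ down to a positive rational. Round $\widetilde B$ to a rational unit vector by rounding its stereographic coordinates. If both vectors move by at most $\rho/6$, the correlation changes by at most $\rho/3$. ∎

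**Lemma 3.** For an oscillator bank, every $T\in[1,2]$, $N\le\infty$ and $\varepsilon\in[0,1]$:

1. $J_\varepsilon(T,N)\ge\dfrac1{2a}-\dfrac{3\|f\|_\infty^2}{a^3}$.
2. $J_{\rm reg}(T,N)\ge\dfrac1{2a}-\dfrac3{a^3\omega_{\min}^2}$, where $\omega_{\min}=\min_j\omega_j$.
3. $\dfrac1{18}\le J_0(T,N)\le3+\dfrac{1-f(T)}a$.
4. If $a=1$, $\varepsilon\le1/2$, and $|f|\ge\mu>0$ on $[T,T+\varepsilon T]$, then $J_\varepsilon(T,N)\le\dfrac12-\dfrac{\mu^2}{2500}$. □

*Proof.* Put $k^\circ=\min\{|k|,|k+1|\}$. Then
$$\sum_{k\in\mathbb Z}e^{-2ak^\circ}=\frac2{1-e^{-2a}}\le\frac3a.$$

1) By (6) and (10),
$$|g_k^c|^2+|g_k^i|^2\le\frac{(T+1)\|f\|_\infty^2}{4a^2}e^{-2ak^\circ}.$$
Sum over $k$ and use (8).

2) The integral of $e^{-a|s|+\mathrm i\omega_js}$ over $[kT,(k+1)T]$ has modulus at most $2e^{-ak^\circ}/\omega_j$. Since $\sum|B_j||\widetilde B_j|\le1$, we get $|g_k^c|\le e^{-ak^\circ}/(a\omega_{\min})$. Therefore
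$$\sum_k|g_k^c|^2\le\frac3{a^3\omega_{\min}^2}, \tag{11}$$
and (8) applies.

3) For the upper bound, use the single impulse $u_{i,1}=-e^{-aT}$. The state just after it is $e^{-aT}(e^{\Omega T}\widetilde B-B)$, whose squared norm is at most $2-2f(T)$. The state cost before $T$, the input cost and the state cost after $T$ are therefore at most $2$, $1$ and $(1-f(T))/a$, respectively.

For the lower bound, note that $\widetilde B=x(0^+)-x(0^-)-Bu_{i,0}$. There is no other impulse in $(-1,1)$. Variation of constants thus gives, for $0<s<1$,
$$1\le|u_{i,0}|+|x(-s)|+|u_{c,-1}|+e\,|x(s)|+e\,|u_{c,0}|,$$
where $u_{c,-1}=0$ if $N=0$. Integrating in $s$ and applying the Cauchy–Schwarz inequality gives $1\le(3+2e^2)J_0\le18J_0$.

4) The function $f$ has constant sign on $[T,T+\varepsilon T]\subset[1,3]$, so $|g_1^i|\ge\mu e^{-3}/2$. Also $\Gamma_{11}^{ii}\le1/2$. Minimizing (7) over $v_1^i$ alone saves at least $\mu^2/(6e^6)\ge\mu^2/2500$. ∎

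We can now state the first main result. For small $a$, its two alternatives say that MRI control removes almost all, or almost none, of the open-loop cost $1/(2a)$.

**Theorem 3.** Fix rational $a\in(0,1/10]$ and $\eta\in(0,1/2]$. For oscillator banks with damping $a$, it is NP-hard to distinguish between the following cases:

- **(Y)** Some $T\in[1,1+\eta]$ satisfies $J_0(T,0)\le4$.
- **(N)** Every $T\in[1,2]$ satisfies $J_0(T,\infty)\ge\frac1{2a}-\eta$.

This remains true for banks that satisfy $J_{\rm reg}(T,\infty)\ge\frac1{2a}-\eta$ for all $T\in[1,2]$. □

*Proof.* Fix a rational $\rho>0$ with $\rho\le\eta$, $3\rho\le a$ and $108\rho^2\le\eta a^3$. Fix an integer $M\ge1+6\pi/\rho$.

Consider systems of linear equations modulo $2$, each equation having exactly three distinct variables. Håstad [9] proved that it is NP-hard to distinguish systems in which a fraction at least $1-\rho/2$ of the equations can be satisfied from those in which at most $1/2+\rho/2$ can. In $\pm1$ variables, a system with $d$ variables and $r$ equations defines the multilinear cubic form
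$$p(y)=\frac1r\sum_{j=1}^r s_j\,y_{\nu_{j1}}y_{\nu_{j2}}y_{\nu_{j3}},\qquad s_j\in\{-1,1\}.$$
The two cases become $\max p\ge1-\rho$ and $\max p\le\rho$, with maxima over $\{-1,1\}^d$.

Define
$$\varphi(t)=\operatorname{Re}\,p\big(e^{\mathrm iMt},e^{\mathrm iM^2t},\dots,e^{\mathrm iM^dt}\big).$$
Its frequencies are integers between $M$ and $3M^d$, so they have $O(d)$ bits. The moduli of its coefficients sum to at most one. Lemma 2 produces in polynomial time a bank with $\|f-\varphi\|_\infty\le\rho$. Since $\omega_{\min}\ge1/\rho$, Lemma 3(2) proves the assertion about $J_{\rm reg}$.

Suppose that $p(y)\ge1-\rho$ for some $y\in\{-1,1\}^d$. We use the classical construction of prescribed phases for a lacunary sequence. Choose $\tau_1,\dots,\tau_d\in[0,2\pi)$ successively so that
$$\exp\Big(\mathrm iM^\nu\Big(1+\sum_{l\le\nu}\tau_lM^{-l}\Big)\Big)=y_\nu,\qquad\nu=1,\dots,d.$$
Put $T=1+\sum_{l\le d}\tau_lM^{-l}$. Both $T-1$ and each omitted phase $\sum_{l>\nu}\tau_lM^{\nu-l}$ are at most $2\pi/(M-1)\le\rho/3$. Thus each monomial at time $T$ differs from its value at $y$ by at most $\rho$. It follows that $\varphi(T)\ge1-2\rho$ and $f(T)\ge1-3\rho$. Lemma 3(3) gives (Y).

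Suppose instead that $p\le\rho$ on $\{-1,1\}^d$. Since $p$ is odd and multilinear, $|p|\le\rho$ on $[-1,1]^d$. By homogeneity, $|p|\le2\sqrt2\rho$ on $[-\sqrt2,\sqrt2]^d$. For real vectors $\xi,\zeta$, expanding the cubic $s\mapsto p(\xi+s\zeta)$ gives
$$\operatorname{Re}\,p(\xi+\mathrm i\zeta)=2p(\xi)-\tfrac12\big(p(\xi+\zeta)+p(\xi-\zeta)\big).$$
Take $\xi_\nu=\cos M^\nu t$ and $\zeta_\nu=\sin M^\nu t$. We obtain $|\varphi(t)|\le(2+2\sqrt2)\rho$ for every real $t$. Hence $\|f\|_\infty\le6\rho$, and Lemma 3(1) gives (N). ∎

**Corollary 1.** Fix a rational $a\in(0,1/10]$ and $N\le\infty$. Consider oscillator banks with damping $a$ and periods in $[1,2]$.

1. Every period has MRI cost within a factor $9/a$ of the minimum.
2. Unless P = NP, no polynomial-time algorithm always finds a period with MRI cost within a factor $1/(9a)$ of the minimum.
3. A period with regular cost within a factor $1+\rho$ of the minimum can be found in time polynomial in $L$ and $1/\rho$. □

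*Proof.* We have $1/18\le J_0\le J_{\rm reg}\le1/(2a)$. This proves item 1 and, with Theorem 2, item 3.

For item 2, take $\eta=1/2$ in Theorem 3. In case (Y), the algorithm would return a period of cost at most $4/(9a)$. In case (N), every period costs at least $1/(2a)-1/2\ge4/(9a)+1/18$. Evaluating the returned period by Theorem 2(2) would distinguish the cases. ∎

Up to an absolute constant, no efficient method therefore has a better worst-case guarantee on these plants than picking the period arbitrarily.

### D. Pulse implementation and optimality of the sweep

Theorem 3 leaves room for a method that saves a power of $\|A\|$ over the sweep. The next theorem excludes this, also for pulses of positive width. It assumes the *strong exponential time hypothesis* (SETH) [10]: for every $\eta>0$ there is a $\kappa$ such that satisfiability of $\kappa$-CNF formulas in $d$ variables cannot be decided in time $O(2^{(1-\eta)d})$.

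**Theorem 4.** Assume SETH. Fix $\eta\in(0,1)$, $c>0$ and $N\le\infty$. For oscillator banks with $a=1$, consider computing $\min_{T\in[1,2]}J_\varepsilon(T,N)$ to within a given $\rho$.

1. For $\varepsilon=0$, no algorithm does this in time $O\big((1+\|A\|)^{1-\eta}(L/\rho)^c\big)$.
2. With $\varepsilon>0$ part of the data, no algorithm does this in time $O\big(\varepsilon^{-(1-\eta)}(L/\rho)^c\big)$.

In particular, the exponent of $\Lambda$ in Theorem 2 is optimal. □

**Remark 2.** The zero-order hold averages out fast modes, which makes its cost a slowly varying function of $T$. Impulses act on these modes with a phase that depends on $T$. The same mechanism thus produces the large benefit in case (Y) and the difficulty of finding it. The polynomial bound for regular control requires $\beta$ and $1/a$ to be polynomially bounded, and it does not cover unstable plants. □

## V. Example

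Two features of the sweep can be seen with two states and no complexity assumption. Take
$$A=-0.01I+\omega\mathsf S,\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad\widetilde B=\begin{bmatrix}1\\0\end{bmatrix},$$
with unit weights and an integer $\omega\ge2000$. Then $f(t)=\sin\omega t$ and $J_{\rm off}=50$. By (4), MRI control has no pathological period. By Lemma 3(2), $J_{\rm reg}>49$ throughout $[1,2]$.

If $T\in[1,2]$ and $\omega T\in\pi/2+2\pi\mathbb Z$, Lemma 3(3) gives $J_0(T,0)\le3$. If $\omega T\in\pi\mathbb Z$, all $g_k^i$ vanish, and (8) and (11) give $J_0(T,\infty)\ge49.25$. For every preview length, the MRI cost therefore varies by more than $46$ over an interval of length $\pi/(2\omega)$. The linear dependence on $\|A\|$ in Theorem 2(1) is attained.

Moreover, no finite grid chosen independently of the plant is adequate. Let $T_1,\dots,T_r\in[1,2]$ and $\zeta>0$. By Dirichlet's simultaneous approximation theorem, there is an integer $\omega\ge2000$ such that every $\omega T_j$ is within $\zeta$ of $2\pi\mathbb Z$. At each $T_j$ we then have $|g_k^i|\le50\zeta|k|e^{-|k|/100}$. For small $\zeta$, (8) and (11) show that the cost exceeds $49$ on the whole grid, although its minimum is at most $3$.

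## VI. Conclusion

Unless P = NP, the fixed-period results of [2] cannot be extended to efficient certification or optimization over a range of periods. For stable plants satisfying Assumption 1, the work needed to optimize the period grows linearly with the smaller of $1+\|A\|$ and the inverse pulse width. This holds up to polynomial factors in the other parameters, and the exponent is optimal under SETH.

Our constructions rely on oscillatory modes and inputs of both signs. The complexity for plants with real spectrum and nonnegative inputs, as in the insulin application of [2], remains to be determined.

## Appendix: Proof of Theorem 4

We combine Plaisted's encoding of assignments by residues [6] with gap amplification by Chebyshev polynomials, which was used for fine-grained lower bounds in [12]. The construction must keep the largest frequency at $2^{d+o(d)}$, while the plant size and inverse accuracy remain $2^{o(d)}$.

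By SETH and the sparsification lemma [11], there are constants $\kappa,c_0$ with the following property. Satisfiability of $\kappa$-CNF formulas with $d$ variables and $1\le h\le c_0d$ clauses cannot be decided in time $O(2^{(1-\eta/2)d})$. Take such a formula, with $d$ large and no variable repeated within a clause. Implied constants below may depend on $\kappa$ and $c_0$.

*Step 1: encoding assignments.* Put $b=\lceil2\log_2d\rceil$, and split the variables into $s=\lceil d/b\rceil$ groups of size at most $b$. By the prime number theorem, we can choose distinct primes $p_1,\dots,p_s\in[2^b,2^{b+1}]$. Their product satisfies
$$P\le2^{(b+1)s}=2^{d+o(d)}.$$

The normalized Fejér kernel $F_p(\theta)=\big|p^{-1}\sum_{l=0}^{p-1}e^{\mathrm il\theta}\big|^2$ satisfies
$$F_p\ge0,\qquad F_p(0)=1,\qquad\sum_{r=0}^{p-1}F_p(\theta-2\pi r/p)=1.$$
If $\nu$ is the $l$-th variable of group $j$, define
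$$z_\nu(t)=\sum_{\substack{0\le r<p_j\\ \text{the }l\text{-th lowest bit of }r\text{ is }1}}F_{p_j}\Big(\frac{7Pt-2\pi r}{p_j}\Big).$$
Then $0\le z_\nu(t)\le1$ for all $t$. At $t_\ell=2\pi\ell/(7P)$, with $\ell\in\mathbb Z$, the value $z_\nu(t_\ell)$ is the $l$-th lowest bit of $\ell\bmod p_j$. By the Chinese remainder theorem, every truth assignment occurs at some $t_\ell$.

Set each variable $\nu$ to true independently with probability $z_\nu(t)$, and let $V(t)$ be the expected number of violated clauses. Thus $V$ is a sum of $h$ products, each having at most $\kappa$ factors $z_\nu$ or $1-z_\nu$. If the formula is unsatisfiable, then $1\le V(t)\le h$ for all $t$. If it is satisfiable, then $V(t_\ell)=0$ for some $\ell$.

Since $p_j=O(d^2)$, the trigonometric polynomial $V$ has $d^{O(1)}$ terms, and the moduli of its coefficients sum to $d^{O(1)}$. Its frequencies are multiples of $7$, of modulus at most $7\kappa P$.

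*Step 2: amplifying the gap.* Let $q=\lceil32\sqrt h\rceil$, and let $\mathcal C_q$ be the Chebyshev polynomial of the first kind of degree $q$. Define
$$\Psi(t)=\cos\big(7(q\kappa+1)Pt\big)\;\mathcal C_q\Big(1+\frac{1-V(t)}h\Big).$$
If the formula is unsatisfiable, the argument of $\mathcal C_q$ stays in $[0,1]$, so $\|\Psi\|_\infty\le1$. If it is satisfiable, then for some $\ell$,
$$\Psi(t_\ell)=\mathcal C_q(1+1/h)\ge1+q^2/h\ge1025.$$
Here we used $\mathcal C_q(1)=1$, $\mathcal C_q'(1)=q^2$, and convexity on $[1,\infty)$.

The cosine factor makes all frequencies of $\Psi$ nonzero. They are multiples of $7$, of modulus at most
$$7(2q\kappa+1)P=2^{d+o(d)}.$$
The moduli of the coefficients of $\mathcal C_q$ sum to at most $3^q$, and $q=O(\sqrt d)$. Expanding all products therefore gives $d^{O(q)}=2^{o(d)}$ terms. It also gives an integer $S\ge2$, with $S=2^{o(d)}$, bounding the sum of the moduli of their coefficients. This expansion can be computed to $d$ bits of accuracy in time $2^{o(d)}$.

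*Step 3: constructing the plant.* Apply Lemma 2 to $\Psi/S$, with $a=1$ and accuracy $1/S$. In time $2^{o(d)}$ we obtain a bank with $L=2^{o(d)}$ and largest frequency $\omega_{\max}\le2^{d+o(d)}$. Take $\varepsilon=0$ for item 1 of the theorem, and $\varepsilon=1/(4\omega_{\max})$ for item 2.

If the formula is unsatisfiable, then $\|f\|_\infty\le2/S$. Lemma 3(1) gives
$$\min_{T\in[1,2]}J_\varepsilon(T,N)\ge\frac12-\frac{12}{S^2}.$$

If it is satisfiable, then $\|f\|_\infty\ge1000/S$. Since $f$ has period $2\pi/7<1$, its modulus attains its maximum at some $T\in[1,2]$. Bernstein's inequality $\|f'\|_\infty\le\omega_{\max}\|f\|_\infty$ and the bound $\varepsilon T\le1/(2\omega_{\max})$ give $|f|\ge500/S$ on $[T,T+\varepsilon T]$. Lemma 3(4) yields
$$\min_{T\in[1,2]}J_\varepsilon(T,N)\le\frac12-\frac{100}{S^2}.$$

Computing the minimum to within $\rho=S^{-2}$ therefore decides satisfiability. We have $L/\rho=2^{o(d)}$ and $1+\|A\|\le2^{d+o(d)}$, and in item 2 also $1/\varepsilon\le2^{d+o(d)}$. Either of the algorithms in the statement would thus decide the formula in time $2^{(1-\eta)d+o(d)}$. This contradicts the choice of $\kappa$ and $c_0$. ∎

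## References

[1] R. E. Kalman, Y. C. Ho and K. S. Narendra, "Controllability of linear dynamical systems," *Contributions to Differential Equations*, vol. 1, 1963.

[2] J. Daafouz, J. Lohéac and R. Postoyan, "Mixed regular and impulsive sampled-data LQR," arXiv:2409.01896, 2024.

[3] E. Bini and G. M. Buttazzo, "The optimal sampling pattern for linear control systems," *IEEE Trans. Automatic Control*, vol. 59, 2014.

[4] D. J. Antunes and J. P. Hespanha, "Optimal sampling schedules for $h_2$ and $h_\infty$ state-feedback control," *European Control Conference*, 2024.

[5] V. D. Blondel and J. N. Tsitsiklis, "A survey of computational complexity results in systems and control," *Automatica*, vol. 36, 2000.

[6] D. A. Plaisted, "New NP-hard and NP-complete polynomial and integer divisibility problems," *Theoretical Computer Science*, vol. 31, 1984.

[7] P. C. Bell, J.-C. Delvenne, R. M. Jungers and V. D. Blondel, "The continuous Skolem–Pisot problem," *Theoretical Computer Science*, vol. 411, 2010; arXiv:0809.2189.

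[8] L. Khachiyan, "On the complexity of approximating extremal determinants in matrices," *Journal of Complexity*, vol. 11, 1995.

[9] J. Håstad, "Some optimal inapproximability results," *Journal of the ACM*, vol. 48, 2001.

[10] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *Journal of Computer and System Sciences*, vol. 62, 2001.

[11] R. Impagliazzo, R. Paturi and F. Zane, "Which problems have strongly exponential complexity?" *Journal of Computer and System Sciences*, vol. 63, 2001.

[12] T. D. Ahle, R. Pagh, I. Razenshteyn and F. Silvestri, "On the complexity of inner product similarity join," *ACM Symposium on Principles of Database Systems*, 2016.
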